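# The Price of an Unknown Kernel in Simulation with Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In simulation with covariates, several designs are simulated offline, and a metamodel later selects a design for whichever covariate value appears. When the mean surfaces come from a Gaussian process with a known kernel, stochastic kriging can make the integrated probability of false selection (IPFS) stretched-exponentially small in the budget $N$. We determine what happens when the kernel is unknown. As a benchmark, we find the best order of $-\log\mathrm{IPFS}$ over all sequential procedures that know the kernel. It is $N^{2\nu/(2\nu+d)}$ for Matérn smoothness $\nu$ in dimension $d$, and static sampling attains it. Without the kernel, static sampling pays a polynomial price in this exponent, and we characterize exactly the rates attainable simultaneously for any finite set of smoothness values. For $\nu\ge d/2$, no static procedure is optimal at two values, and tuning on the data does no better than a smoother fixed in advance. Matérn kriging fitted by maximum likelihood has an exponent of order exactly $\sqrt N$, however smooth the surfaces are. Sequential sampling removes the price. One three-stage procedure matches the benchmark, up to a factor depending only on $d$, for every Hölder isotropic kernel with a nonincreasing spectral density.

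**Keywords:** simulation with covariates, convergence rate, stochastic kriging, ranking and selection, adaptation

## 1 Introduction

Simulation with covariates moves the cost of simulation to a time before the decision is needed (Hong and Jiang 2019, Shen et al. 2021). Each design is simulated at many covariate values and a metamodel is fitted. Once the actual covariate is revealed, the design with the best prediction is chosen. The basic question is how the reliability of this choice grows with the offline budget.

Li, Gao and Du (2022) studied this question for stochastic kriging (SK) with randomly sampled covariates. Under a uniform bound on the kriging variance, they showed that IPFS is at most of order $\exp(-cN^{2\nu/(2\nu+d)})$ for kernels of Matérn type with $\nu>d/2$, and smaller for smoother kernels. They offered these rates as a benchmark for future design methods, in particular adaptive ones.

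Their analysis leaves two questions. The first is whether adaptive sampling can beat these rates. The second is whether the rates can be reached in practice, since the theory takes the kernel as known while the experiments fit it by maximum likelihood. We show that the questions are linked. Adaptive sampling cannot improve the rates when the kernel is known. When the kernel is unknown and smooth, adaptive sampling is necessary to attain them.

The reason is as follows. Suppose the outputs show a narrow bump that would change the selected design. Under a rough kernel, its likeliest explanation is a real feature. Under a smooth kernel, its likeliest explanation is noise. Such data are rare and hardly affect the mean squared error, but they determine the exponent of IPFS. A static procedure has to commit to one explanation. A sequential procedure can simulate at the bump again.

### 1.1 Contributions

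First, we prove a lower bound on IPFS for all sequential procedures and match its exponent by static sampling with a known kernel (Theorem 1). This covers the polynomial, squared exponential and Matérn kernels.

Second, we find the exact region of rates that static procedures can attain when the Matérn smoothness is unknown (Theorem 2). We also show that maximum likelihood SK has an exponent of order $\sqrt N$ (Theorem 3). For $\nu>d/2$, the known-kernel rate therefore fails for the fitted model even when the model is correctly specified.

Third, we give one three-stage procedure whose exponent has the optimal order throughout a nonparametric class of kernels (Theorem 4). For Matérn kernels of bounded smoothness, we find the number of sequentially placed runs that is necessary and sufficient. It is a vanishing fraction of the budget.

### 1.2 Literature Review

Three lines of work are related to ours.

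The first is ranking and selection. Glynn and Juneja (2004) introduced the error exponent as a criterion for allocating a budget. Cakmak et al. (2022) and Du et al. (2022) derived rate-optimal allocations for finitely many contexts. Goldberger (2026) and Li and Wan (2026) showed limits on learning such allocations in problems without covariates. Our obstacle is different, because the unknown quantity is the amount of smoothing across a continuum of covariates.

The second is Gaussian process regression (Ankenman et al. 2010, van der Vaart and van Zanten 2011). Szabó et al. (2013), Karvonen et al. (2020) and Teckentrup (2020) studied estimated kernel parameters. They bound the typical prediction error, whereas IPFS depends on its far tail.

The third is adaptation to smoothness. Korostelev (1996) studied large deviation risk in regression with known smoothness. Lepski (1990) and Brown and Low (1996) found the logarithmic price of pointwise adaptation. Closest in spirit to Theorem 2 is the result of Hoffmann et al. (2015) that adaptation in the uniform norm limits how fast posterior tails can vanish. Hadiji (2019) found a polynomial price for cumulative regret in continuum bandits, and Locatelli et al. (2017) obtained adaptive rates in active classification. Our lower bounds use the usual bump and change-of-measure arguments of this literature, combined with Gaussian small ball estimates. Our procedure combines Lepski's comparison of nested estimators with pairwise tests in the manner of Devroye and Lugosi (2001), run on new outputs at selected points.

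Section 2 formulates the problem. Sections 3, 4 and 5 state the results, and Section 6 concludes. The proofs are in Appendix B.

## 2 Problem Formulation

### 2.1 Stochastic Kriging

There are $k\ge2$ designs with continuous mean surfaces $y=(y_1,\dots,y_k)$ on $\mathcal X=[-1,1]^d$. Smaller means are better. A run of design $i$ at $x$ returns $y_i(x)+\epsilon$. The following assumption holds throughout.

**A.1** The errors are independent $N(0,\sigma^2)$ variables. The covariate distribution $\mathbb P_X$ has a density on $\mathcal X$ that is bounded above and away from zero.

An *SK prior* $\Pi$ makes the $y_i$ independent centered Gaussian processes with kernels $\Sigma_i$. We take the regression trend to be zero. For a kernel $\Sigma$ with reproducing kernel Hilbert space $\mathbb H$, and a finite measure $\lambda$ on $\mathcal X$, put
$$v_\lambda(x)=\sup_{0\ne f\in\mathbb H}\frac{f(x)^2}{\|f\|_{\mathbb H}^2+\sigma^{-2}\int f^2\,d\lambda},\qquad V_N(\Sigma)=\inf_{\lambda(\mathcal X)\le N}\ \sup_{x\in\mathcal X}v_\lambda(x).\tag{1}$$
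When $\lambda$ counts the runs, $v_\lambda(x)$ is the mean squared error of the SK predictor. We write $V_N=\max_iV_N(\Sigma_i)$.

Some results use the following class of kernels.

**A.2** For each $i$, $\Sigma_i(x,x')=\int e^{\mathrm i\xi\cdot(x-x')}S_i(\xi)\,d\xi$, where $S_i\ge0$ is a nonincreasing function of $|\xi|$ and $0<\int(1+|\xi|)^\gamma S_i\,d\xi<\infty$ for some $\gamma\in(0,1]$.

This class contains the squared exponential, rational quadratic and Matérn kernels. The Matérn kernel with variance $\tau^2$ has
$$S(\xi)\propto\tau^2\varphi^{2\nu}(2\nu\varphi^2+|\xi|^2)^{-s},\qquad s=\nu+d/2,$$
and its space $\mathbb H$ is the Sobolev space $H^s$ with an equivalent norm. A *Matérn prior of smoothness $\nu$* uses such a kernel for every design. We write
$$a=2\nu/d,\qquad b=\min(a,1/a).$$

### 2.2 Target Measures

A *procedure* runs each design at most $N$ times and returns a selection rule $\hat i:\mathcal X\to\{1,\dots,k\}$. It is an *$(N,B)$-procedure* if all but at most $B$ runs of each design are placed, possibly at random, before any output is seen. It is *static* if $B=0$. A static procedure may analyze its outputs in any way. In particular it may use likelihood, cross-validation or a hierarchical prior to choose a kernel.

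Fix an indifference-zone parameter $\delta>0$ and define
$$\mathrm{PFS}(x;y)=\mathbb P_y\Big(y_{\hat i(x)}(x)-\min_iy_i(x)\ge\delta\Big),\qquad \mathrm{IPFS}(\Pi)=\iint\mathrm{PFS}(x;y)\,d\mathbb P_X(x)\,d\Pi(y).$$
This is the measure of Li, Gao and Du (2022), averaged also over any randomness in the sampled points. Our target is the *exponent*
$$\Lambda_N(\Pi)=-\log\mathrm{IPFS}(\Pi).$$
We write $\Lambda_N(y)$ when $\Pi$ is a point mass at $y$.

Call $y$ *nontrivial* if two of its components differ by more than $\delta$ somewhere. Call a distribution *$\beta$-regular* if it gives positive probability to the nontrivial $y$ with components in the Hölder space $C^\beta$. A Matérn prior is $\beta$-regular for all $\beta<\nu$. The squared exponential and polynomial priors are $\beta$-regular for all $\beta$.

The symbols $\lesssim$ and $\asymp$ refer to $N\to\infty$ with everything else fixed, except $B$. The positive constants $c_d$ and $C_d$ depend only on $d$.

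## 3 Convergence Rates with a Known Kernel

We use the classical de la Vallée Poussin smoother. Let $M=\lfloor(N/2)^{1/d}\rfloor$ and $\theta_l=(2l-1)\pi/(2M)$ for $1\le l\le M$. Run each design once at every point of the Chebyshev grid $\{\cos\theta_l\}^d$, and call the outputs $Y_i$.

Let $F_n(\theta)=\sum_{|r|<n}(1-|r|/n)e^{\mathrm ir\theta}$ be the Fejér kernel, and let $T_n=2F_{2n}-F_n$. For $1\le n\le M/4$ and $d=1$, define
$$A_nf(\cos\theta)=\frac1{2M}\sum_{l=1}^M\{T_n(\theta-\theta_l)+T_n(\theta+\theta_l)\}\,f(\cos\theta_l).$$
For $d>1$, apply this operator in each coordinate. The *rule of degree $n$* selects the design with the smallest $A_nY_i(x)$.

**Theorem 1.** *Let $\Pi$ be an SK prior.*

*(i) If the kernels are nonzero and Hölder continuous, every sequence of procedures satisfies $\limsup_N V_N\Lambda_N(\Pi)\le8\delta^2$.*

*(ii) Under A.2, there are degrees $n_N$, depending on the kernels, for which the rule of degree $n_N$ satisfies $\liminf_N V_N\Lambda_N(\Pi)\ge c_d\delta^2$.*

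*(iii) The order of $1/V_N$ is $N$ for polynomial kernels, $N(\log\log N/\log N)^d$ for squared exponential kernels, and $N^{2\nu/(2\nu+d)}$ for Matérn kernels.*

Thus $1/V_N$ is the benchmark, and under A.2 sequential sampling with a known kernel gains at most a constant factor.

## 4 Convergence Rates of Static Sampling with an Unknown Kernel

The next theorem describes what can be achieved under several kernels at once.

**Theorem 2.** *(i) Let $\Pi$ be a Matérn prior of smoothness $\nu$, and let $\Pi'$ be any $\nu$-regular distribution. Every sequence of $(N,B)$-procedures with $\Lambda_N(\Pi)\to\infty$ satisfies*
$$\Lambda_N(\Pi')\lesssim N\,\Lambda_N(\Pi)^{-b}+B.\tag{2}$$

*(ii) Let $\Pi_1,\dots,\Pi_J$ be Matérn priors with $\nu_1<\dots<\nu_J$, and let $\alpha_1,\dots,\alpha_J>0$. There are static procedures with $\Lambda_N(\Pi_j)\gtrsim N^{\alpha_j}$ for every $j$ if and only if*
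$$\alpha_j\le\frac{a_j}{1+a_j}\ \text{ for all }j,\qquad\alpha_l+b_j\alpha_j\le1\ \text{ for all }j<l.\tag{3}$$
*If $\nu_1\ge d/2$, every such vector of rates is attained by a rule whose degree is fixed before sampling.*

**Remark 1.** *(The threshold $d/2$)* Suppose a static procedure has the optimal order at some $\nu\ge d/2$. By (2), its exponent is $O(N^{2\nu/(2\nu+d)})$ under every smoother Matérn prior, under the squared exponential prior, and at every fixed smooth nontrivial $y$. Optimality at $\nu=d/2$ thus caps all of these exponents at $\sqrt N$. The last sentence of the theorem says that, in this range, learning the kernel from static data does not enlarge the set of attainable rates.

For example, let $d=1$. The benchmarks for $\nu=3/2$ and $\nu=5/2$ are $N^{3/4}$ and $N^{5/6}$. Attaining the first limits the second to $N^{3/4}$. Attaining the second limits the first to $N^{1/2}$.

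We next consider the standard implementation of SK. Draw $N$ covariate points independently from $\mathbb P_X$ and run each design once at each point. (A fixed number of replications only rescales $\sigma^2$.) Fix any $\nu>0$ and $0<\varphi_1\le\varphi_2<\infty$. For each design, fit the Matérn parameters $(\tau^2,\varphi)\in[0,\infty)\times[\varphi_1,\varphi_2]$ by maximum likelihood, with $\sigma^2$ known. Select the design with the smallest SK prediction. We call this procedure *ML-SK*.

**Theorem 3.** *ML-SK satisfies the following.*

*(i) For every nontrivial $y$ with components in $C^\beta$ for some $\beta>d/2$, $\Lambda_N(y)\asymp\sqrt N$.*

*(ii) If $\nu>d/2$ and $\Pi$ is a prior in the fitted family with $\tau^2>0$, then $\Lambda_N(\Pi)\asymp\sqrt N$.*

*Both statements also hold conditionally on the covariate points, uniformly over an event of probability at least $1-e^{-c\sqrt N}$.*

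**Remark 2.** *(Why $\sqrt N$)* Noise produces a bump on a fraction $1/D$ of $\mathcal X$ with probability about $e^{-cN/D}$. Fitting that bump improves the fit term of the log-likelihood by order $N/D$, and increases the determinant term by order $D$. The likelihood therefore accepts bumps up to $D\asymp\sqrt N$. The exponent depends neither on $\nu$ nor on $d$.

## 5 Convergence Rates of Sequential Sampling

The following procedure is applied to each design separately. It uses $N$, $d$ and $\delta$, and needs no knowledge of the kernel, $\sigma$ or $\mathbb P_X$.

Let $\eta=\delta/15$. The *levels* are the integers $j\ge j_0$ with $2^j\le M/4$, where $j_0=0$ unless stated otherwise. Put $r_j=\lfloor N2^{-jd}/8\rfloor$, which is at least one.

**Three-Stage Procedure**

1. *Fit.* Simulate on the Chebyshev grid and compute $f_j=A_{2^j}Y_i$ for every level $j$.
2. *Screen.* For each pair of levels $j<l$, choose a maximizer $x_{jl}$ of $|f_j-f_l|$ and make $r_l$ new runs there. Flag $(j,l)$ if their mean differs from $f_j(x_{jl})$ by more than $4\eta$.
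3. *Confirm.* For each $j$ with a flag, take the smallest $l$ for which $(j,l)$ is flagged, and make $r_j$ new runs at $x_{jl}$. Reject $j$ if their mean differs from $f_j(x_{jl})$ by more than $2\eta$.

Predict $y_i$ by $f_j$ for the smallest level that is not rejected. The top level is never rejected. At each $x$, select the design with the smallest prediction.

Stage 1 uses at most $N/2$ runs. Stages 2 and 3 together use at most
$$\sum_{l\ge j_0}(l-j_0+1)r_l\le N2^{-j_0d}/2\tag{4}$$
runs, so the budget is respected.

Let $\mathcal P_n$ be the polynomials of degree at most $n$ in each coordinate, and let $\operatorname{dist}$ denote uniform distance on $\mathcal X$.

**Theorem 4.** *The Three-Stage Procedure satisfies the following.*

*(i) Let $n=2^j$ for a level $j$, and suppose $\operatorname{dist}(y_i,\mathcal P_n)\le\delta/\{30(1+3^d)\}$ for every $i$. Then*
$$\mathbb P_y(\text{the selection is false at some }x\in\mathcal X)\le C_d\,k\,n^d\exp\Big(-\frac{c_d\delta^2N}{\sigma^2n^d}\Big).$$

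*(ii) For every SK prior satisfying A.2, $\liminf_NV_N\Lambda_N(\Pi)\ge c_d\delta^2$.*

*(iii) Fix $\bar\nu>d/2$ and take $j_0=\lfloor\log_2N/(2\bar\nu+d)\rfloor$. Then $B\lesssim N^{2\bar\nu/(2\bar\nu+d)}$, and $\Lambda_N(\Pi)\asymp N^{2\nu/(2\nu+d)}$ for every Matérn prior with $\nu\le\bar\nu$. Conversely, all $(N,B)$-procedures with these exponents have $B\gtrsim N^{2\bar\nu/(2\bar\nu+d)}$.*

By Theorem 1(i), the exponent in part (ii) is within a factor depending only on $d$ of that of any procedure that knows the kernels. The kernels may differ between designs. Part (i) gives an exponent of order at least $N$ for polynomial kernels and for every fixed continuous $y$. Its proof applies unchanged to heteroscedastic sub-Gaussian errors with variance proxy at most $\sigma^2$.

## 6 Conclusions and Discussion

For IPFS, the value of sequential sampling depends on what is known about the kernel. With a known kernel, it changes only constants. With an unknown smooth kernel, every static procedure loses a power of $N$ in the exponent for some kernel, and two short rounds of verification recover the loss.

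The results concern the order of the exponent. The constant $c_d$ decreases rapidly with $d$, and we make no claim about performance at small budgets. Theorem 3 concerns an unrestricted variance parameter and a known noise variance. Theorem 2 applies to every static method, however its parameters are restricted or estimated. Sharp constants for an unknown kernel remain open.

## Appendix A Notation and Standard Results

The norm $\|\cdot\|_\infty$ is taken over $\mathcal X$. The constants $c,C>0$ do not depend on $N$ and may change between lines. We use the following facts.

**(F1) Small balls.** A Matérn process $Z$ satisfies $\mathbb P(\|Z\|_\infty\le\varepsilon)\ge\exp(-C\varepsilon^{-d/\nu})$ for $\varepsilon\le1$ (van der Vaart and van Zanten 2011, Lemma 3; general $\tau^2,\varphi$ follow from Anderson's inequality). For $f\in\mathbb H$, the Cameron–Martin formula gives
$$\mathbb P(\|Z-f\|_\infty\le\varepsilon)\ge e^{-\|f\|_{\mathbb H}^2/2}\,\mathbb P(\|Z\|_\infty\le\varepsilon).$$

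**(F2) Smoothing.** Let $0<\beta<s$ and $0<h\le1$. If $g$ is supported in $[-2,2]^d$ with $C^\beta$ norm at most $R$, there is $f$ with $\|f-g\|_\infty\le CRh^\beta$ and $\|f\|_{H^s}\le CRh^{\beta-s}$. Indeed, the Littlewood–Paley block of $g$ at frequency $2^j$ has uniform and $L^2$ norms $O(R2^{-j\beta})$, and we keep the blocks with $2^j\le1/h$.

**(F3) Sampling inequality.** Let $s>d/2$, and partition $\mathcal X$ into cubes of side $h\le h_0$, where $h_0$ depends on $s$ and $d$. If a finite set $Z\subset\mathcal X$ meets every cube, then $\|f\|_\infty\le C(h^{s-d/2}\|f\|_{H^s}+\max_Z|f|)$ (Arcangéli et al. 2007, Theorem 4.1).

**(F4) Quadratic forms.** For a standard normal vector $\epsilon$ and $0\preceq W\preceq I$,
$$\mathbb P\big(\epsilon^\top W\epsilon>\operatorname{tr}W+2\sqrt{t\operatorname{tr}W^2}+2t\big)\le e^{-t}.$$
Also $\mathbb P(\chi_D^2\le D/2)\le e^{-D/16}$, and $\mathbb P(\chi^2_D>z)\le e^{-z/4}$ for $z\ge8D$ (Laurent and Massart 2000, Lemma 1).

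**(F5) Borell–TIS inequality.** A continuous centered Gaussian field $Z$ with variance at most $v$ satisfies $\mathbb P(\|Z\|_\infty>\mathbb E\|Z\|_\infty+u)\le e^{-u^2/(2v)}$.

**(F6) Change of measure.** For any procedure, $\mathrm{KL}(\mathbb P_{y'},\mathbb P_y)$ is the $\mathbb P_{y'}$-expectation of the sum of $(y_i'(x)-y_i(x))^2/(2\sigma^2)$ over its runs. By data processing, $\mathbb P_{y'}(E)\ge1/2$ implies $\mathbb P_y(E)\ge\frac14\exp\{-2\,\mathrm{KL}(\mathbb P_{y'},\mathbb P_y)\}$.

For a spectral density $S$, put
$$\rho(n)=\int\min\{1,(e\sqrt d\,|\xi|/n)^{2n}\}\,S(\xi)\,d\xi.$$

## Appendix B Technical Proofs

### Proof of Theorem 1

We use Lemmas 1 and 2, which follow this proof.

**(i)** The Hölder condition gives continuous paths and $\mathbb E(y_i(x)-y_i(x'))^2\le C|x-x'|^\gamma$ for some $\gamma>0$.

Add the runs on the Chebyshev grid to the data of the procedure. By Lemma 1(a,b), the Weierstrass theorem and dominated convergence, $\tilde y_i=A_nY_i$ satisfies $\mathbb E\|\tilde y_i-y_i\|_\infty^2\to0$ when $n\to\infty$ slowly enough. In particular $V_N\to0$. Inserting a fixed $f$ in (1) shows that $V_N\ge c/N$.

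Sampling decisions depend only on past data and independent randomization. Given all the data, the $y_i$ are therefore independent Gaussian processes with means $m_i$ and variances $v_{\lambda_i}$, where $\lambda_i$ counts the runs of design $i$ and has mass at most $2N$. Jensen's inequality gives
$$\mathbb E\|m_i-y_i\|_\infty\le2\,\mathbb E\|\tilde y_i-y_i\|_\infty\to0.$$
The event $\max_i\|y_i\|_\infty\le\delta/4$ has positive probability. Hence $E=\{\max_i\|m_i\|_\infty\le\delta/2\}$ has probability bounded away from zero for large $N$.

Let $i^*$ attain the maximum defining $V_N$. Since $v_\lambda\ge v_{\lambda/2}/2$, we have $\sup_xv_{\lambda_{i^*}}(x)\ge V_N/2$. Conditioning reduces the variance of increments, so $\sqrt{v_{\lambda_{i^*}}}$ is Hölder continuous with exponent $\gamma/2$ and a fixed constant. Thus $v_{\lambda_{i^*}}\ge V_N/4$ on a set of $\mathbb P_X$-measure at least $cV_N^{d/\gamma}$.

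For $x$ in that set, choose $i'\ne\hat i(x)$ with $i^*\in\{\hat i(x),i'\}$. On $E$, the difference $y_{\hat i(x)}(x)-y_{i'}(x)$ is conditionally normal, with mean at least $-\delta$ and variance at least $V_N/4$. Therefore
$$\mathrm{IPFS}(\Pi)\ge cV_N^{d/\gamma}\,\mathbb P\big(N(0,1)\ge4\delta/\sqrt{V_N}\big)=\exp\{-(8+o(1))\delta^2/V_N\}.$$

**(ii)** By Lemma 1(c), the error $A_nY_i(x)-y_i(x)$ is centered normal with variance at most $C_d\{\sigma^2n^d/N+\rho_i(n)\}$. A false selection requires an error of at least $\delta/2$ for some design, and SK is the best linear predictor. Hence
$$\mathrm{IPFS}(\Pi)\le2k\exp\Big(-\frac{c_d\delta^2}{\sigma^2n^d/N+\max_i\rho_i(n)}\Big),\qquad V_N\le C_d\Big(\frac{\sigma^2n^d}N+\max_i\rho_i(n)\Big).\tag{5}$$

Under A.2, $\rho_i(n)\le Cn^{-\gamma}$, so $V_N\lesssim N^{-\gamma/(\gamma+d)}$. Since $\rho_i(n)>0$ for every $n$, Lemma 2 gives $NV_N\to\infty$.

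Let $n_N$ be the smallest power of two with $c_d'\sigma^2n^d/N>V_N$, where $c_d'$ is the constant of Lemma 2. Then $n_N\to\infty$ and $n_N^d=o(N)$. For large $N$, Lemma 2 gives
$$\max_i\rho_i(n_N)<\sigma^2n_N^d/N\le C_dV_N.\tag{6}$$
Substituting in (5) proves (ii).

**(iii)** A polynomial kernel has paths in a fixed $\mathcal P_n$, so Lemma 1 gives $V_N\lesssim1/N$. The reverse bound was shown in (i).

For a Matérn kernel, integrating over $|\xi|\le n$ and $|\xi|>n$ gives $\rho(n)\asymp n^{-2\nu}$. For a squared exponential kernel, $S$ is Gaussian and $cn^{-2n}\le\rho(n)\le(C/n)^n$. The upper bound in (5) and the lower bound in Lemma 2 then match at $n\asymp N^{1/(2\nu+d)}$ and $n\asymp\log N/\log\log N$, respectively. ∎

**Lemma 1.** *Let $1\le n\le M/4$, and let $\epsilon$ be the vector of errors on the grid.*

*(a) $\|A_nf-f\|_\infty\le(1+3^d)\operatorname{dist}(f,\mathcal P_n)$.*

*(b) $\mathbb P(\|A_n\epsilon\|_\infty>u)\le C_dn^d\exp\{-c_du^2N/(\sigma^2n^d)\}$ for all $u>0$.*

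*(c) At every $x$, $A_n\epsilon$ has variance at most $C_d\sigma^2n^d/N$. Under A.2, $A_ny_i-y_i$ has variance at most $C_d\rho_i(n)$.*

**Proof.** Averaging over the $2M$ points $\pm\theta_l$ integrates trigonometric polynomials of degree below $2M$ exactly. The kernel $T_n$ has degree below $2n$, and its Fourier coefficients equal one for $|r|\le n$. Hence $A_n$ reproduces $\mathcal P_n$.

Each Fejér kernel is nonnegative with average one, and $|T_n|\le3n$. In one dimension, the weights of $A_n$ therefore have absolute sum at most 3, and each is at most $3n/M$ in absolute value. In dimension $d$, their absolute sum is at most $3^d$, and their sum of squares is at most $(9n/M)^d\le C_dn^d/N$. This proves (a) and the first claim of (c).

In the angle variables, $A_n\epsilon$ is a trigonometric polynomial of degree below $2n$ in each coordinate. By Bernstein's inequality, its supremum is at most twice its maximum on a grid of $C_dn^d$ points. A union bound gives (b).

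Finally, Taylor's formula gives $\operatorname{dist}(e^{\mathrm i\xi\cdot x},\mathcal P_n)\le\min\{1,(e\sqrt d|\xi|/n)^n\}$. Apply (a) to this function, square, and integrate against $S_i$. ∎

**Lemma 2.** *There is $c_d'>0$ such that, for every kernel as in A.2 and every $n\ge4d$,*
$$\rho(n)\ge\sigma^2n^d/N\quad\Longrightarrow\quad V_N(\Sigma)\ge c_d'\,\sigma^2n^d/N.$$

**Proof.** Replacing $N$ by $N/\sigma^2$, assume $\sigma=1$. Fix $\lambda$ of mass at most $N$, and put $V=\sup_xv_\lambda(x)$. For $f(x)=\int e^{\mathrm i\xi\cdot x}g(\xi)\,d\xi$, we have $\|f\|_{\mathbb H}^2=\int|g|^2/S$ and $\int f^2=(2\pi)^d\int|g|^2$.

Take $g=S/(1+NS)$ and $I=\int g$, so that $f(0)=I=\|f\|_{\mathbb H}^2+N\int g^2$. Using $f(\cdot-x)$ in (1) gives
$$I^2/V\le\|f\|_{\mathbb H}^2+\int f(z-x)^2\,d\lambda(z).$$
The average of the right side over $x\in\mathcal X$ is at most $\pi^dI$. Hence
$$V\ge\frac1{2\pi^d}\int\min(S,1/N)\,d\xi.\tag{7}$$

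Let $\Gamma=4e^2d^{3/2}$, and split the integral defining $\rho(n)$ at $|\xi|=n/\Gamma$. One of the two parts is at least $n^d/(2N)$.

*The outer part is large.* By monotonicity, either $S\ge1/N$ throughout the ball $|\xi|\le n/\Gamma$, or $S<1/N$ outside it. In both cases (7) gives $V\ge c_dn^d/N$.

*The inner part is large.* The ball has volume less than $n^d/2$, so the integrand is at least $1/N$ at some radius $R\in(0,n/\Gamma]$. Put $u=n/(e\sqrt dR)\ge4ed$. By monotonicity, $S\ge u^{2n}/N$ on $|\xi|\le R$.

Let $q=\lfloor n/(4d)\rfloor$ and $\varepsilon=R/\{\sqrt d(q+1)\}\le1$. Consider the space $\mathcal W$ of functions
$$f(x)=P(\sin\varepsilon x_1,\dots,\sin\varepsilon x_d)\prod_{l=1}^d\frac{\sin\varepsilon x_l}{\varepsilon x_l},\qquad P\in\mathcal P_q.$$
Their Fourier transforms are supported in $|\xi|\le R$. On $\mathcal X$, the product is at least $2^{-d}$, and each argument of $P$ covers $[-\varepsilon/2,\varepsilon/2]$. Chebyshev's growth bound for polynomials gives
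$$\sup_{[-1,1]^d}|P|\le2^d(4/\varepsilon)^{qd}\|f\|_\infty.$$
The square of the product has integral $(\pi/\varepsilon)^d$ over $\mathbb R^d$. Also $4/\varepsilon\le4edu\le u^2$ and $(2q+1)d\le3n/4$. Therefore
$$\|f\|_{\mathbb H}^2\le Nu^{-2n}(4/\varepsilon)^{(2q+1)d}\|f\|_\infty^2\le Nu^{-n/2}\|f\|_\infty^2\le Nn^{-d}\|f\|_\infty^2.$$

If $V\ge n^d/(2N)$, we are done. Otherwise, combine the last display with $\|f\|_\infty^2\le V(\|f\|_{\mathbb H}^2+\int f^2d\lambda)$ to get $\|f\|_{\mathbb H}^2\le\int f^2d\lambda$ on $\mathcal W$.

We finish with the trace argument of Kiefer and Wolfowitz (1960). Let $(f_l)$ be a basis of $\mathcal W$ that is orthonormal for $\|f\|_{\mathbb H}^2+\int f^2d\lambda$. Then $v_\lambda\ge\sum_lf_l^2$ by (1), and
$$NV\ge\int v_\lambda\,d\lambda\ge\tfrac12\dim\mathcal W\ge\tfrac12\,(n/4d)^d.\qquad∎$$

### Proof of Theorem 2

We begin with a construction that is also used for Theorem 3.

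Given $\beta$, a number $R$, a cube $U\subset\mathcal X$ and a design $i_0$, let $\mathcal Y$ be the set of $y$ with two properties:

- Each component extends to a function supported in $[-2,2]^d$ with $C^\beta$ norm at most $R$.
- $y_{i_0}-\min_iy_i\ge\delta$ on $U$, so selecting $i_0$ there is false.

Countably many such sets cover the nontrivial $C^\beta$ instances. A $\beta$-regular distribution therefore gives positive probability to one of them.

Fix a smooth compactly supported $\psi$ with $\psi(0)=1$. For $x\in U$ and $w\le1$, put $\Psi_x(z)=(2R+3\delta)\psi((z-x)/w)$. For $y\in\mathcal Y$, let $y^x$ be obtained by subtracting $\Psi_x$ from $y_{i_0}$. Under $y^x$, design $i_0$ beats all others at $x$ by at least $3\delta$.

Scaling, Fubini's theorem and Markov's inequality give, for any measure $\lambda$ of mass at most $N$,
$$\|\Psi_x\|_{H^s}^2\le Cw^{-2\nu},\qquad\int\Psi_x^2\,d\lambda\le CNw^d\quad\text{for }x\in U',\tag{8}$$
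where $U'\subset U$ depends on $\lambda$ and has at least half the volume of $U$.

**(i)** Take $\beta=\nu$ and $\mathcal Y$ with $\Pi'(\mathcal Y)>0$. Fix $y\in\mathcal Y$; all constants below are uniform in $y$. For large $t$, set
$$\varepsilon=t^{-\nu/d},\qquad w=t^{-1/(2\nu)}.$$

By (F2) with $h=t^{-1/d}$ and by (8), each component of $y^x$ lies within $C\varepsilon$ of a function with squared $H^s$ norm at most $Ct$. By (F1), for a suitable $C_1$ the set
$$\mathcal A_x=\{y':\max_i\|y_i'-y_i^x\|_\infty\le C_1\varepsilon\}$$
has $\Pi(\mathcal A_x)\ge e^{-Ct}$. When $C_1\varepsilon\le\delta$, every selection other than $i_0$ is false at $x$ for all $y'\in\mathcal A_x$.

Let $\lambda$ be the expected counting measure of the runs of $i_0$ that are placed in advance. It does not depend on the true surfaces. Each sequentially placed run contributes at most a constant to the divergence. Thus, for $x\in U'$ and $y'\in\mathcal A_x$,
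$$\mathrm{KL}(\mathbb P_{y'},\mathbb P_y)\le C(N\varepsilon^2+Nw^d+B)\le C(Nt^{-b}+B),$$
because $\varepsilon^2=t^{-a}$ and $w^d=t^{-1/a}$.

For each $x\in U'$, one of two cases occurs.

1. Some $y'\in\mathcal A_x$ has $\mathbb P_{y'}(\hat i(x)=i_0)\ge1/2$. Then (F6) gives $\mathrm{PFS}(x;y)\ge\frac14e^{-C(Nt^{-b}+B)}$.
2. No such $y'$ exists. Then $\int\mathrm{PFS}(x;y')\,d\Pi(y')\ge\frac12e^{-Ct}$.

One of these two bounds holds on at least half of $U'$. Hence
$$\Lambda_N(y)\le C_2(1+Nt^{-b}+B)\qquad\text{or}\qquad\Lambda_N(\Pi)\le C_2t.$$
Choose $t=\Lambda_N(\Pi)/(2C_2)$, which excludes the second inequality. Integrate the resulting bound on IPFS over $y\in\mathcal Y$. The additive constant can be absorbed, since $\Lambda_N(\Pi)\lesssim N$ by Theorem 1 and $b\le1$. This proves (2).

**(ii)** Necessity follows from Theorem 1 and part (i). For sufficiency, assume (3). By (5), the rule of degree $n\to\infty$ has
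$$\Lambda_N(\Pi_l)\gtrsim\min\{N/n^d,\ (n^d)^{a_l}\}.\tag{9}$$

*Priors with $a_j\ge1$.* Let $j$ maximize $u=\alpha_j/a_j$ among these priors, and take $n^d\asymp N^u$. For each $l$ in this group, $ua_l\ge\alpha_l$. Also $u\le1-\alpha_l$. For $l>j$ this is part of (3), and for $l\le j$ it follows from
$$u\le\frac1{1+a_j}\le\frac1{1+a_l}\le1-\alpha_l.$$
By (9), this one degree serves the whole group. This proves the last assertion of the theorem.

*Priors with $a_j<1$.* Assign to $\Pi_j$ the degree with $n^d\asymp N^{1/(1+a_j)}$, which suffices by (9). For each $l>j$, we construct below a test between $\Pi_j$ and $\Pi_l$ whose error probabilities are at most $\exp(-cN^{\alpha_j})$ and $\exp(-cN^{\alpha_l})$, respectively.

Given these tests, use the degree of the smallest $j$ with $a_j<1$ that wins its tests against all $l>j$. If there is no such $j$, use the degree of the first group. Under $\Pi_l$, the degree assigned to $\Pi_l$ is then used except with probability $C\exp(-cN^{\alpha_l})$. A union bound gives the required rates.

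*The tests.* Divide the unused half of the budget of design 1 equally among the tests. For the pair $(j,l)$, put
$$u=\max\{\alpha_j,\,1/(1+a_l)\}<1/(1+a_j),\qquad h=N^{-u/d}.$$
Replicate each point of $h\mathbb Z^d\cap\mathcal X$ of order $Nh^d$ times. Fix an integer $q\ge\nu_J+d/2$. Choose $D\asymp N^u$ disjoint strings of $q+1$ consecutive lattice points in the first coordinate direction. Let $Z\in\mathbb R^D$ contain the $q$th differences of the sample means along these strings.

Under a Matérn prior with $\nu\le\nu_J$, the field $y_1$ on the lattice has spectral density
$$g(\omega)=h^{-d}\sum_{m\in\mathbb Z^d}S\big((\omega+2\pi m)/h\big),\qquad ch^{2\nu}\le g(\omega)\le Ch^{2\nu}|\omega|^{-2\nu-d},\qquad\omega\in[-\pi,\pi]^d.$$
Differencing multiplies $g$ by at most $|\omega|^{2q}$. The strings are disjoint, so the rows of the differencing matrix are orthogonal, with norms at least one. These two observations give
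$$c_0D^{-a}I\preceq\operatorname{Cov}Z\preceq C(D^{-a}+D/N)\,I.$$

Declare $\Pi_j$ the winner if $|Z|^2>c_0D^{1-a_j}/2$. By (F4), the error probability under $\Pi_j$ is at most $e^{-D/16}$, and $D\gtrsim N^{\alpha_j}$.

Under $\Pi_l$, we have $D^{-a_l}+D/N=o(D^{-a_j})$. Thus (F4) bounds the error probability by
$$\exp\big(-c\min\{D^{1+a_l-a_j},\ ND^{-a_j}\}\big).$$
Since $a_j<1$, we have $u(1+a_l-a_j)\ge a_l/(1+a_l)\ge\alpha_l$. We also have $1-a_ju\ge\alpha_l$. This is part of (3) when $u=\alpha_j$, and it follows from $a_j<1$ when $u=1/(1+a_l)$. The tests therefore have the stated errors. ∎

### Proof of Theorem 3

Rescale so that $\sigma=1$. Let $x_1,\dots,x_N$ be the covariate points, and let $\|f\|_N^2=\sum_lf(x_l)^2$. For $\theta=(\tau^2,\varphi)$, let $K_\theta$ be the kernel matrix, $v_\theta$ the kriging variance, and $\|\cdot\|_\theta$ the norm of $\mathbb H$. Uniformly in $\varphi$, $\|f\|_\theta^2\asymp\|f\|_{H^s}^2/\tau^2$. Put
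$$W_\theta=K_\theta(I+K_\theta)^{-1},\qquad G(\theta)=\log\det(I+K_\theta),\qquad D(\theta)=(N\tau^2)^{1/(1+a)},$$
$$Q_\theta(Y)=Y^\top(I-W_\theta)Y=\min_f\{\|Y-f\|_N^2+\|f\|_\theta^2\}.$$
The minimizing $f$ is the SK predictor. The estimate $\hat\theta$ minimizes $\ell(\theta)=Q_\theta(Y)+G(\theta)$.

Let $\mathcal G$ be the event that every dyadic subcube of $\mathcal X$ of volume at least $N^{-1/2}$ contains at least half its expected number of points. By the Chernoff bound, $\mathbb P(\mathcal G^c)\le e^{-c\sqrt N}$ for large $N$. It therefore suffices to prove the bounds conditionally on points in $\mathcal G$.

We use Lemmas 3 and 4 below. Fix $\kappa\le\kappa_0$ so small that the error bound in Lemma 4 is at most $\delta/4$, and let $t=\kappa\sqrt N$.

**(i)** We may assume $d/2<\beta<s$. Let $y\in\mathcal Y$, as in the proof of Theorem 2. By (F2) with $h=N^{-1/(2d)}$, each $y_i$ has an approximation $f_i$ with
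$$\|y_i-f_i\|_\infty=o(N^{-1/4}),\qquad\|f_i\|_{H^s}^2\le CN^{(s-\beta)/d}=o(N^{a/2}).$$
Since $t^{2+a}/N=\kappa^{2+a}N^{a/2}$, Lemma 4 applies. Except with probability $ke^{-t/2}$, all predictions are uniformly within $\delta/3$ of the truth. Thus $\Lambda_N(y)\gtrsim\sqrt N$.

For the reverse bound, use the bump of width $w=AN^{-1/(2d)}$. By (8), $\|\Psi_x\|_{H^s}^2\le CA^{-2\nu}N^{a/2}$. For a large constant $A$, Lemma 4 therefore also applies to $y^x$, with $f_{i_0}-\Psi_x$ in place of $f_{i_0}$. So under $y^x$, ML-SK selects $i_0$ at $x$ with probability at least $1/2$.

For $x\in U'$, (8) gives $\mathrm{KL}(\mathbb P_{y^x},\mathbb P_y)\le CNw^d=O(\sqrt N)$. By (F6), $\mathrm{PFS}(x;y)\ge e^{-C\sqrt N}$ on $U'$. Hence $\Lambda_N(y)\lesssim\sqrt N$, uniformly over $\mathcal Y$.

**(ii)** The prior is $\beta$-regular for some $\beta>d/2$. The uniform bound just proved gives $\Lambda_N(\Pi)\lesssim\sqrt N$.

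Let $\theta^*$ be the true parameter for design $i$. Since $a>1$, we have $D(\theta^*)=o(\sqrt N)$. Let $f_i$ be the minimizer in $Q_{\theta^*}(y_i)$, computed from the noise-free values of $y_i$.

Under the prior, $Q_{\theta^*}(y_i)$ has the distribution of $\epsilon^\top W_{\theta^*}\epsilon$. By Lemma 3 and (F4), it is at most $t$ except with probability $e^{-ct}$. In that case $\|y_i-f_i\|_N^2\le t$ and $\|f_i\|_{H^s}^2\le Ct\le t^{2+a}/N$, so Lemma 4 applies.

At a fixed $x$, the difference $y_i(x)-f_i(x)$ is centered normal with variance at most $v_{\theta^*}(x)=o(N^{-1/2})$. It exceeds $\delta/5$ in absolute value with probability at most $e^{-\sqrt N}$ for large $N$. Therefore all prediction errors at $x$ are below $\delta/2$, except with probability $e^{-c\sqrt N}$. Integrating over $x$ completes the proof. ∎

**Lemma 3.** *There are constants $c_1,c,C$ such that, on $\mathcal G$ and for $D(\theta)\le c_1\sqrt N$,*
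$$\sup_xv_\theta(x)\le CD(\theta)/N,\qquad\operatorname{tr}W_\theta\le G(\theta)\le CD(\theta).$$
*If in addition $D(\theta)\ge C$, then $\operatorname{tr}W_\theta^2\ge cD(\theta)$.*

**Proof.** Write $D=D(\theta)$. For $D$ below a fixed constant, $v_\theta\le\tau^2\le CD/N$. Otherwise, take dyadic cubes of side $h$ with $h^{-d}\asymp D$. In each cube, choose the sample point at which $|f|$ is smallest. By (F3) and the definition of $\mathcal G$,
$$\|f\|_\infty^2\le C\Big(h^{2\nu}\|f\|_{H^s}^2+\frac{\|f\|_N^2}{Nh^d}\Big)\le\frac{CD}N\big(\|f\|_\theta^2+\|f\|_N^2\big).$$
This bounds $v_\theta$, and hence $\operatorname{tr}W_\theta=\sum_lv_\theta(x_l)\le CD$. The bounds on $G$ follow from $G(\theta)=-\log\det(I-W_\theta)$ and
$$G(\tau^2,\varphi)=\int_0^1\operatorname{tr}W_{(u\tau^2,\varphi)}\,\frac{du}u.$$

For the last claim, take $h^{-d}$ to be a small constant multiple of $D$. In each dyadic cube of side $h$, place a scaled smooth bump that equals one on a dyadic subcube of side $h/4$. A combination $f$ of these bumps with coefficient vector $z$ satisfies
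$$\|f\|_N^2\ge cNh^d|z|^2,\qquad\|f\|_\theta^2\le Ch^{-2\nu}\tau^{-2}|z|^2=CNh^d(h^{-d}/D)^{1+a}|z|^2.$$
Here the Sobolev bound follows from disjoint supports for integer orders, and from interpolation for order $s$. Thus $\|f\|_N^2\ge\|f\|_\theta^2$ on a space of dimension at least $cD$. By the min–max principle, $K_\theta$ has that many eigenvalues of size at least one. Each contributes at least $1/4$ to $\operatorname{tr}W_\theta^2$. ∎

**Lemma 4.** *There are $\kappa_0,C>0$ with the following property. Let $0<\kappa\le\kappa_0$, $t=\kappa\sqrt N$ and $N\ge N_0(\kappa)$, and let the covariate points lie in $\mathcal G$. Suppose a surface $g$ and a function $f$ satisfy*
$$\|g-f\|_N^2\le t,\qquad\|f\|_{H^s}^2\le t^{2+a}/N.$$
*Then the ML-SK predictor $\hat g$ from the data $Y=g+\epsilon$ satisfies $\|\hat g-f\|_\infty\le C\kappa$ with probability at least $1-e^{-t/2}$.*

**Proof.** Constants in this proof do not depend on $\kappa$. There is $C_3\ge1$ such that $D(\theta')\ge C_3D(\theta)$ makes the spectral density for $\theta'$ at least that for $\theta$. In that case $K_{\theta'}\succeq K_\theta$, $W_{\theta'}\succeq W_\theta$ and $\|\cdot\|_{\theta'}\le\|\cdot\|_\theta$.

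We apply Lemma 3 only at dimensions that are at most a fixed multiple of $t$, which is permitted when $\kappa_0$ is small. Choose $\theta_0$ with $D(\theta_0)=t$. Then $\|f\|_{\theta_0}^2$, $Q_{\theta_0}(g)$ and $G(\theta_0)$ are all at most $Ct$.

*Step 1: the fitted dimension is $O(t)$.* Fix $\theta$ with $D(\theta)\ge C_4t$, where $C_4\ge C_3$ is chosen below. Put $\Delta=W_\theta-W_{\theta_0}$ and $F=\operatorname{tr}W_\theta^2$. We have $0\preceq\Delta\preceq W_\theta$ and $\Delta^2\preceq\Delta\preceq I-W_{\theta_0}$, and
$$\ell(\theta)-\ell(\theta_0)=G(\theta)-G(\theta_0)-g^\top\Delta g-2\epsilon^\top\Delta g-\epsilon^\top\Delta\epsilon.$$

Here $g^\top\Delta g\le Ct$, and $\epsilon^\top\Delta g$ is centered normal with variance at most $Ct$. By (F4), except with probability $2e^{-t}$,
$$2\epsilon^\top\Delta g\le Ct,\qquad\epsilon^\top\Delta\epsilon\le\operatorname{tr}W_\theta+F/4+6t.$$
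Since $G(\theta)=-\log\det(I-W_\theta)\ge\operatorname{tr}W_\theta+F/2$, it follows that
$$\ell(\theta)-\ell(\theta_0)\ge F/4-Ct.$$
Comparison with a parameter of dimension $C_4t/C_3$ and Lemma 3 give $F\ge cC_4t/C_3$. For a large constant $C_4$, we obtain $\ell(\theta)\ge\ell(\theta_0)+t$.

It remains to make this uniform in $\theta$. The hypotheses and the Sobolev embedding give $\|Y\|_N^2\le N^p$ for a fixed $p\ge1$, except with probability $e^{-N}$. The likelihood at $\tau=0$ then gives
$$\log(1+\hat\tau^2)\le G(\hat\theta)\le\ell(\hat\theta)\le N^p.$$
Changing $(\log\tau^2,\varphi)$ by at most $u\le1$ multiplies the spectral density by a factor between $e^{-Cu}$ and $e^{Cu}$. It therefore changes $\ell$ by at most $CuN^p$.

A grid with polynomially many points thus approximates $\ell$ within one on the set $\{D(\theta)\ge C_4t,\ \log\tau^2\le N^p\}$. A union bound over the grid shows that $D(\hat\theta)<C_4t$, except with probability $N^Ce^{-t}$.

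*Step 2: the prediction error.* Choose $\theta_1$ with $D(\theta_1)=C_3C_4t$. Put $r=\hat g-f$ and $\|r\|_*^2=\|r\|_N^2+\|r\|_{\theta_1}^2$. From $\ell(\hat\theta)\le\ell(\theta_0)$ and $G\ge0$,
$$\|Y-\hat g\|_N^2+\|\hat g\|_{\theta_1}^2\le\|Y-f\|_N^2+Ct.$$
Expanding the squares and using $\|f\|_{\theta_1}^2\le Ct$ gives
$$\|r\|_*^2\le4\langle\epsilon+g-f,\,r\rangle_N+Ct.$$

The variational formula for $Q_{\theta_1}(\epsilon)$ says that $\sup_r\{2\langle\epsilon,r\rangle_N-\|r\|_*^2\}=\epsilon^\top W_{\theta_1}\epsilon$. Hence
$$\langle\epsilon,r\rangle_N\le(\epsilon^\top W_{\theta_1}\epsilon)^{1/2}\|r\|_*.$$
By Lemma 3 and (F4), $\epsilon^\top W_{\theta_1}\epsilon\le Ct$ except with probability $e^{-t}$. Also $\langle g-f,r\rangle_N\le\sqrt t\,\|r\|_*$. It follows that $\|r\|_*^2\le Ct$.

Finally, (1) and Lemma 3 give
$$\|r\|_\infty^2\le\sup_xv_{\theta_1}(x)\,\|r\|_*^2\le Ct^2/N=C\kappa^2.$$
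The exceptional probabilities sum to at most $e^{-t/2}$ for large $N$. ∎

### Proof of Theorem 4

Fix a design $i$ and a level $j^*$, and put $n=2^{j^*}$. Consider the event on which all of the following hold.

- (a) $\|f_{j^*}-y_i\|_\infty\le\eta$.
- (b) Every Stage 2 mean for a pair $(j,l)$ with $l\le j^*$ is within $\eta$ of its true value.
- (c) Every Stage 3 mean for a level $j\le j^*$ is within $\eta$ of its true value.

We claim that the final predictor then has uniform error at most $7\eta$.

By (a) and (c), level $j^*$ is not rejected, wherever its confirmation runs are made. So the chosen level $j$ satisfies $j\le j^*$. If $j=j^*$, the claim holds.

Suppose $j<j^*$ and the pair $(j,j^*)$ is flagged. The smallest flagged $l$ for $j$ then satisfies $l\le j^*$. By (b), $|y_i-f_j|>3\eta$ at $x_{jl}$. By (c), level $j$ is rejected, which is a contradiction.

Hence $(j,j^*)$ is not flagged, and (b) gives $|y_i-f_j|\le5\eta$ at $x_{jj^*}$. That point maximizes $|f_j-f_{j^*}|$. By (a), $\|f_j-f_{j^*}\|_\infty\le6\eta$, which proves the claim. If the event holds for all designs, every selection is within $14\eta<\delta$ of the best.

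Conditions (b) and (c) involve at most $(j^*+1)^2$ means. Each is based on at least $r_{j^*}\ge N/(16n^d)$ new runs at a point determined by earlier data. Together with Lemma 1(b), this gives
$$\mathbb P(\text{some selection is false})\le\sum_i\mathbb P\big(\|A_ny_i-y_i\|_\infty>\eta/2\big)+C_dkn^d\exp\Big(-\frac{c_d\delta^2N}{\sigma^2n^d}\Big).\tag{10}$$

**(i)** By Lemma 1(a), the sum in (10) vanishes.

**(ii)** Take $n=n_N$ from (6). This is a level for large $N$. By Lemma 1(c) and (6), the centered Gaussian field $A_ny_i-y_i$ has variance at most $C_dV_N$. Its expected supremum is at most $(1+3^d)\,\mathbb E\operatorname{dist}(y_i,\mathcal P_n)$, which tends to zero by dominated convergence.

By (F5) and (6), the right side of (10) is at most $C_dkN\exp(-c_d\delta^2/V_N)$ for large $N$. Since $V_N\lesssim N^{-\gamma/(\gamma+d)}$, we have $V_N\log N\to0$, and (ii) follows.

**(iii)** The bound on $B$ is (4). For $\nu\le\bar\nu$, take $j^*=\lfloor\log_2N/(2\nu+d)\rfloor\ge j_0$. Then $\rho_i(n)\asymp n^d/N\asymp N^{-2\nu/(2\nu+d)}$. The argument in (ii) gives $\Lambda_N(\Pi)\gtrsim N^{2\nu/(2\nu+d)}$, and Theorem 1 gives the reverse bound.

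For the converse, apply (2) with $\Pi$ of smoothness $d/2$ and $\Pi'$ of smoothness $\bar\nu$. This gives $N^{2\bar\nu/(2\bar\nu+d)}\lesssim\sqrt N+B$. Since $\bar\nu>d/2$, the term $\sqrt N$ is negligible. ∎
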